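# When a better heuristic makes LAO* expand more states

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly more accurate heuristic never makes A* expand additional states. For AO* and LAO*, accuracy is said to help in the worst case over the choice of tip states. We determine what this worst case is, for finite stochastic shortest-path problems with positive costs, consistent heuristics and exact cost revision. We give a family of problems on which LAO* with the zero heuristic expands $2d+3$ states. Given a heuristic that is exact at all other states, every tip-selection rule expands more than $2^{d-1}$ states in expectation on some member of the family. Accuracy does always help in the best case, and on trees it also helps in the worst case. One loop or one shared state destroys the latter guarantee, and makes it NP-complete to decide whether a state can be expanded.

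*Keywords:* Heuristic search; Heuristic accuracy; Markov decision problems

## 1. Introduction

Research on admissible heuristics relies on the principle that a more accurate estimate leaves less to search. For A* this is a theorem [15]. For AO* and its generalization to solutions with loops, LAO* [10], the situation is less simple. The best partial solution can have many tip states, and the algorithm may expand any of them.

Hansen and Zilberstein [10, Section 4.4] attribute the loss of the A* theorem to this freedom. Following Chakrabarti et al. [5], they define a worst-case set $W$ of expanded states and prove that it shrinks as the heuristic improves. They conclude that accuracy improves efficiency in the worst case.

Their theorem about $W$ is correct, but $W$ only contains the states that LAO* can expand and need not equal them. We therefore ask: *which states can LAO\* actually expand, and does a better heuristic improve its actual worst case?* Under the assumptions in the abstract, the answers are as follows.

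- Accuracy helps in the *best* case. If ties are broken favorably, every run contains a run for any more accurate heuristic (Theorem 1).
- No tip-selection rule can guarantee this benefit. For every rule, there is a problem on which an informed search is exponentially larger than the only possible blind search (Theorem 2).
- Any correct algorithm that always benefits from accuracy must sometimes expand exponentially more states than LAO* (Theorem 3).
- On trees, the worst-case set and the worst-case number of expansions both shrink with accuracy and are computable in polynomial time (Theorems 5 and 6). Both can grow with accuracy, and both are NP-hard to approximate, once a single state violates the tree structure (Theorem 4).

Section 2 fixes notation and discusses earlier work. Section 3 characterizes the states that can be expanded. Section 4 shows how accuracy can hurt, and Section 5 gives the guarantees that remain.

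## 2. Background

### 2.1. Stochastic shortest-path problems

A problem has a finite set $N$ of $n$ nongoal states, a set of goal states, and a start state $s\in N$ from which all states are reachable. Action $a$ in state $i\in N$ has cost $c_i(a)>0$ and leads to state $j$ with probability $p_{ij}(a)$. Some policy reaches a goal from every state with probability one. Let $f^*$ be the optimal evaluation function, and write

$$Q_f(i,a)=c_i(a)+\sum_j p_{ij}(a)f(j).$$

All heuristics $h$ in this paper are nonnegative, zero at goals, and *consistent*: $h(i)\le Q_h(i,a)$ for all $i\in N$ and all $a$. In statements about complexity, the problem and the heuristic are given explicitly, with rational numbers written in binary.

A problem is a *tree* if $s$ is the successor of no state–action pair and every other nongoal state is the successor of exactly one.

For any $K\subseteq N$, let $f_K$ be the optimal evaluation function when each state $j\notin K$ is made terminal with cost $h(j)$. By [3], $f_K$ is the unique solution of

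$$f_K(i)=\min_a Q_{f_K}(i,a)\quad(i\in K),\qquad f_K(j)=h(j)\quad(j\notin K).$$

Value iteration converges to it from any initial function, and a policy is optimal exactly when it attains the minimum at every state of $K$.

Iterating from $h$ gives $f_K\ge h$, so $f_K$ is itself consistent. Iterating from $f_K$ then shows that it can only increase when $K$ or $h$ increases. In particular,

$$h\le f_K\le f_{K'}\le f^*\qquad\text{for }K\subseteq K'. \tag{1}$$

### 2.2. Runs of LAO*

An action $a$ at $i\in K$ is *best for $K$* if $Q_{f_K}(i,a)=f_K(i)$. A *best partial solution* for $K$ selects a best action at each state of $K$ and keeps the part reachable from $s$. Its *tips* are the nongoal states outside $K$ that it reaches.

A state is *eligible* for $K$ if it is a tip of some best partial solution. The set $K$ is *final* if some best partial solution has no tips.

A sequence of expansions is *legal* if each state is eligible for the set of its predecessors. A *run* is a legal sequence whose states form a final set. Every legal sequence extends to a run. Runs are the executions of LAO* with exact cost revision and arbitrary tie-breaking. On acyclic problems they are the executions of AO*.

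Let $P(h)$ be the set of states that occur in some run, and let $L(h)$ be the length of the longest run.

We use one fact about final sets repeatedly. Suppose $\pi$ is a best partial solution for $K$ with no tips. On its states, $f_K=f^\pi\ge f^*$, so equality holds by (1). Hence $f_K(s)=f^*(s)$, and

$$\text{a final set stays final when the set or the heuristic is increased.} \tag{2}$$

### 2.3. Earlier work

The set $W(h)$ of [5,10] is the least set that contains $s$ and has the following closure property. If a partial solution has estimated cost at most $f^*(s)$ and all of its nontip states are in $W(h)$, then so are its tips. Induction along a run gives $P(h)\subseteq W(h)$.

For A*, the states that must be expanded were studied by Dechter and Pearl [6]. Ties and inconsistency are known to produce anomalies [7,14], but our counterexamples use neither. Gao [8] illustrates that the choice of tip affects the size of an AO* search. The closest precedent for our question is the work of Heusner et al. on greedy best-first search in deterministic graphs. They characterize the states that it can expand [12] and prove that its best and worst cases are NP-complete to determine [13].

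Several of our tools are borrowed.

- Lemma 1 is a locality argument of the kind used in constraint generation; see [18] for that view of LAO*.
- Hiding one leaf of a binary tree is a standard adversary argument, used for inconsistent heuristics in [11].
- The thresholds of Section 5.1 adapt the windows of \*-minimax [2,16], and their use resembles the expansion conditions for SSS* [17].
- The treatment of cycles in Table 2 is in the spirit of [1].

## 3. The states that LAO* can expand

The definition of a run refers to the order of expansions. The following lemma lets us ignore that order.

**Lemma 1.** *Let $X\subseteq K\subseteq N$, and suppose no state of $K$ is eligible for $X$. Then every best partial solution for $K$ is also a best partial solution for $X$.*

**Proof.** Take any best partial solution for $X$. Its nontip states are in $K$ and its tips are not, so it is also a partial solution for $K$, with the same cost. Thus $f_K(s)\le f_X(s)$, and equality holds by (1).

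Now let $\pi$ be a best partial solution for $K$. We show, by induction along the paths of $\pi$, that each of its states $i$ satisfies $f_X(i)=f_K(i)$ and is reached through actions that are best for $X$. This holds for $s$.

Suppose it holds for $i\in K$. Then $i\in X$, since otherwise $i$ would be eligible. For $a=\pi(i)$,

$$f_X(i)\le Q_{f_X}(i,a)\le Q_{f_K}(i,a)=f_K(i)=f_X(i).$$

So $a$ is best for $X$, and $f_X=f_K$ at every successor of $i$ under $a$. □

**Theorem 1.** *For every problem:*

1. *$x\in P(h)$ if and only if $x$ is eligible for some set $K\subseteq N$;*
2. *a set contains a run if and only if it is final;*
3. *$x$ is expanded in every run if and only if $N\setminus\{x\}$ is not final, and this can be tested in polynomial time;*
4. *if $h_1\le h_2$, the states of each run with $h_1$ include those of some run with $h_2$.*

**Proof.** Given $K$, start from the empty set and expand eligible states of $K$ until there are none. By Lemma 1, all best partial solutions for $K$ are then available to LAO*. This proves the "if" directions of parts 1 and 2. The converse of part 1 is immediate, and the converse of part 2 follows from (2). Part 4 follows from (2) and part 2.

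The equivalence in part 3 is a case of part 2. To test whether $K$ is final, compute $f_K$ by linear programming. Then repeatedly delete any state of $K$ that has no best action whose successors are all goals or undeleted states of $K$. The set is final exactly when $s$ remains. □

## 4. How accuracy can hurt

Theorem 1 says that a good choice of tips exists. We now show that a search algorithm may be unable to find it.

A search algorithm initially knows only $s$ and $h(s)$. Expanding a generated state reveals its actions, their costs and transition probabilities, and the heuristic values of its successors. The algorithm is *correct* if, for every problem and consistent heuristic, it returns an optimal action at $s$ with probability one.

A *tip-selection rule* may be randomized and may use everything revealed so far. LAO* with any such rule is correct.

Both of our lower bounds use a complete binary tree of states $v_\sigma$, indexed by binary strings of length at most $d\ge1$. One leaf $v_\nu$ is special. We write $\nu_k$ for the prefix of $\nu$ of length $k$.

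**Lemma 2.** *Let $M_*$ and $M_\nu$, $\nu\in\{0,1\}^d$, be problems with consistent heuristics. Suppose a correct algorithm makes the same observations on $M_\nu$ as on $M_*$ until it expands $v_\nu$, and that no action at $s$ is optimal in both problems. Then, for some $\nu$, it expands more than $2^{d-1}$ states of $M_\nu$ in expectation.*

**Proof.** Fix the algorithm's random choices. If it omits $v_\nu$ on $M_*$, it gives the same answer on $M_\nu$, and one of the two answers is wrong. So with probability one it expands every leaf of $M_*$. On $M_\nu$ it follows the same order until it reaches $v_\nu$. The average position of $v_\nu$ among the leaves in this order is $(2^d+1)/2$. □

### 4.1. Every tip-selection rule

**Theorem 2.** *For every $d\ge1$ there is a family of acyclic problems, with at most three actions per state and two outcomes per action, and a consistent heuristic $h$, such that:*

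1. *on each problem, LAO\* with the zero heuristic has exactly one run, of length $2d+3$;*
2. *$h$ is positive at every nongoal state, and equals $f^*$ outside that run;*
3. *for every tip-selection rule, LAO\* with $h$ expands more than $2^{d-1}$ states in expectation on some problem of the family.*

**Proof.** Let $H=5d+8$. Table 1 defines $M_\nu$.

**Table 1.** The problem $M_\nu$ and the heuristic $h$

| State | $h$ | Action | Cost | Outcome |
|---|---|---|---|---|
| $s$ | $H-1$ | quit | $H$ | goal |
| | | enter | $2d+3$ | $v_\emptyset$ or goal, each with probability $1/2$ |
| | | probe | $1$ | $y_d$ |
| $y_k$, $0\le k\le d$ | $H$ | look | $1$ | $v_{\nu_k}$ |
| | | next (if $k\ge1$) | $2$ | $y_{k-1}$ |
| $v_\sigma$, $\lvert\sigma\rvert<d$ | $H+d-\lvert\sigma\rvert$ | split | $1$ | $v_{\sigma0}$ or $v_{\sigma1}$, each with probability $1/2$ |
| leaf $v_\sigma$, $\sigma\ne\nu$ | $H$ | finish | $H$ | goal |
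| leaf $v_\nu$ | $H$ | finish | $2^{d+1}H$ | goal |

The values of $Q_h$ for *enter*, *quit* and *probe* are $H-1$, $H$ and $H+1$. Consistency at the other states can be read from the table.

(1) List the states

$$y_d,\ v_{\nu_d},\ y_{d-1},\ v_{\nu_{d-1}},\ \ldots,\ y_0,\ v_{\nu_0}$$

as $u_1,\ldots,u_{2d+2}$. A deterministic path of cost $t$ leads from $s$ to $u_t$, and its intermediate states occur earlier in the list.

Suppose that exactly $s,u_1,\ldots,u_{t-1}$ have been expanded with the zero heuristic. If $v_{\nu_k}$ is among them, so is the whole path from it down to $v_\nu$. Its value is therefore at least $2^{k-d}\cdot2^{d+1}H\ge2H$.

Thus a partial solution that begins with *probe* either costs more than $2H$ or is the path to some $u_{t'}$ with $t'\ge t$, which costs $t'$. The other two actions at $s$ cost at least $2d+3$. For $t\le2d+2$, the path to $u_t$ is the unique best partial solution, and $u_t$ is its only tip.

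After $u_{2d+2}=v_\emptyset$ is expanded, *enter* costs more than $H$. Then *quit* is uniquely best and the run ends.

(2) Every state outside the run is a tree state that does not have $v_\nu$ at or below it. At such a state $h$ is exact.

(3) With $h$, the value of *probe* is always at least $H+1$. It is never best, so $y_d$ is never expanded.

Let $M_*$ be any $M_\nu$ with the cost at the special leaf lowered to $H$. The heuristic remains consistent, and $y_d$ is again never expanded. The unique optimal action is *enter* in $M_*$ and *quit* in each $M_\nu$. The observations on the two problems agree until $v_\nu$ is expanded, so Lemma 2 applies. □

The action *probe* plays no part in the optimal solution, but it leads to the states that refute *enter*. The informed search correctly prunes it, and thereby loses the quick way to find the refutation. The construction uses one exponentially large cost, which $h$ greatly underestimates.

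The proof of part 3 uses only correctness and the fact that *probe* is never followed. It therefore covers every correct algorithm that expands only along greedy actions of an evaluation function $f\ge h$. This includes correct algorithms that use approximate cost revision, expand all tips at once, or follow the find-and-revise scheme [4].

For bounded branching, the exponential loss is the worst possible.

**Proposition 1.** *There is a rule for selecting tips and breaking ties with the following property. If every state has at most $b\ge2$ successors and some run with $h_1$ has length $k$, the rule expands at most $b^k$ states with any $h_2\ge h_1$.*

**Proof.** Proceed in rounds. In each round, expand eligible states that were generated before the round began, until there are none. Stop as soon as the expanded set $X$ is final.

Let $K$ be the set of states of the given run. By (2), $X\cup K$ is final for $h_2$. If a round ends with $X$ not final, Lemma 1 shows that some state of $K$ is eligible. That state must have been generated during the round.

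This can happen in at most $k-1$ rounds, so there are at most $k$ rounds. All expanded states are therefore within $k-1$ steps of $s$. □

### 4.2. Every algorithm

An algorithm other than LAO* could escape Theorem 2 by sometimes ignoring its heuristic. The next result applies to all correct algorithms, and its better heuristic is accurate everywhere. In exchange, the weaker heuristic is specially chosen.

**Theorem 3.** *For every $d\ge1$ and $\varepsilon>0$ there is a family of acyclic problems, each with consistent heuristics $h_1\le h_2$, such that:*

1. *$f^*-h_2\le\varepsilon(f^*-h_1)\le\varepsilon f^*$ at every state;*
2. *LAO\* with $h_1$ has exactly one run, of length $d+2$;*
3. *every correct algorithm using $h_2$ expands more than $2^{d-1}$ states in expectation on some problem of the family.*

**Proof.** Let $\Delta=2^{d+1}$ and $D=\Delta\max\{d+2,\lceil1/\varepsilon\rceil\}$. The problem $M_\nu$ is defined as follows.

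- At $s$, *quit* reaches the goal at cost $D+d+2$, and *enter* reaches $v_\emptyset$ at cost 1.
- Each internal tree state has the action *split* of Table 1. For each child, it also has a *direct* action that reaches that child at cost $1+\Delta$.
- Each leaf reaches the goal at cost $D$, except that $v_\nu$ does so at cost $D+\Delta$.

Put $h_2(s)=D+d+1$ and $h_2(v_\sigma)=D+d-|\sigma|$. Put $h_1(s)=0$ and $h_1(v_{\nu_k})=h_2(v_{\nu_k})-D$ for $0\le k\le d$, with $h_1=h_2$ elsewhere.

The heuristic $h_2$ is consistent by inspection. So is $h_1$, because every tree state with a lowered child is itself lowered by the same amount.

(1) Backward induction shows that *split* is optimal, that $f^*(v_{\nu_k})=h_2(v_{\nu_k})+2^{k-d}\Delta$, and that $h_2$ is exact at the other tree states. The true cost of *enter* is $D+d+3$, so *quit* is optimal. Wherever $h_2$ is not exact, its error is at most $\Delta\le\varepsilon D$ and the error of $h_1$ is at least $D$.

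(2) Suppose exactly $s,v_{\nu_0},\ldots,v_{\nu_{k-1}}$ have been expanded, where $0\le k\le d$. Measure each value by how far it falls below $h_2$.

If the child on the path to $v_\nu$ falls short by $\delta$, then *split* falls short by $\delta/2$ and the direct action to that child falls short by $\delta-\Delta$. The direct action is uniquely best when $\delta>2\Delta$.

The tip $v_{\nu_k}$ falls short by $D$. Moving up the path, every child that we meet falls short by at least $D-(d-1)\Delta\ge3\Delta$. Hence the unique best partial solution is the deterministic path to $v_{\nu_k}$.

Once $v_\nu$ is expanded, all values on the path are exact. Then *quit* is uniquely best and the run ends.

(3) The heuristic $h_2$ does not depend on $\nu$. Let $M_*$ give every leaf the cost $D$, so that *enter* is uniquely optimal, and apply Lemma 2. □

Consider a correct algorithm whose expected number of expansions never increases when the heuristic improves. On some problem of this family it expands more than $2^{d-1}$ states with $h_1$, where LAO* expands $d+2$.

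### 4.3. One loop or one shared state

Call a problem a *near-tree* if exactly one nongoal state violates the definition of a tree, and that state is the successor of two state–action pairs.

**Theorem 4.** *The following statements hold both for acyclic near-trees and for near-trees in which every loop passes through the start state.*

1. *For arbitrarily large $n$, raising the zero heuristic at one state can increase both $|P(h)|$ and $L(h)$ from 3 to $n$.*
2. *Deciding whether $x\in P(h)$ is NP-complete, even for $h=0$.*
3. *For every fixed $\varepsilon>0$, it is NP-hard to approximate $|P(0)|$ or $L(0)$ within a factor $n^{1-\varepsilon}$.*

**Proof.** Take an instance of Subset Sum [9], with positive integers $w_1,\ldots,w_r$ and target $\omega\ge1$. Both constructions contain states $z_1,\ldots,z_r$, where $z_k$ reaches the goal at cost $4rw_k$. Both also contain a deterministic chain $x_1,\ldots,x_m$ that ends at the goal, with cost $1/(2m)$ per step.

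For a set $K$, put

$$\delta=\frac1r\sum_k f_K(z_k)-4\omega,\qquad \xi=f_K(x_1).$$

With the zero heuristic, $\delta=4\bigl(\sum_{z_k\in K}w_k-\omega\bigr)$ and $0\le\xi\le1/2$.

*With loops.* The only action at $s$ costs 1. It leads to a state $v$ with probability $1/2$ and to each $z_k$ with probability $1/(2r)$. There are three actions at $v$:

- $b$ costs 1 and returns to $s$;
- $a$ costs $2\omega+2$ and leads to $s$ or $x_1$ with equal probability;
- $g$ costs $4\omega+4$ and reaches the goal.

Let $s,v\in K$. Solving for the cost at $s$ under each action, and subtracting $4\omega+3$, gives

$$b:\ \delta,\qquad a:\ \frac{2\delta+\xi-1}{3},\qquad g:\ \frac\delta2.$$

*Without loops.* A state $v$ has one action, of cost 1, which leads to a uniformly random $z_k$. There are three actions at $s$:

- $b$ costs 1 and leads to $v$;
- $a$ costs $2\omega+1$ and leads to $v$ or $x_1$ with equal probability;
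- $g$ costs $4\omega+2$ and reaches the goal.

Before $v$ is expanded, $b$ is uniquely best. For $s,v\in K$, the costs at $s$ minus $4\omega+2$ are

$$b:\ \delta,\qquad a:\ \frac{\delta+\xi-1}{2},\qquad g:\ 0.$$

In both constructions, $b$ is uniquely best if $\delta\le-4$, $a$ is uniquely best if $\delta=0$, and $g$ is uniquely best if $\delta\ge4$.

(1) Take $r=1$, $w_1=2$ and $\omega=1$. With the zero heuristic, $\delta$ jumps from $-4$ to $4$, and every run consists of $s$, $v$ and $z_1$. Now set $h(z_1)=4$, which preserves consistency. After $s$ and $v$ are expanded we have $\delta=0$, so LAO* can expand the whole chain and then $z_1$.

(2) Membership in NP follows by guessing the set $K$ of Theorem 1 and computing $f_K$. If no subset sums to $\omega$, then $a$ is never best and $x_1\notin P(0)$. If some subset does, LAO* can expand $s$, $v$, the states $z_k$ of that subset, and then the whole chain.

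(3) Both quantities are at most $r+2$ in the first case and at least $m$ in the second. Since $n=m+r+2$, it suffices to let $m$ be a sufficiently large fixed power of $r+2$. □

## 5. Guarantees that remain

### 5.1. A bound on the worst-case set

Even on trees, $W$ can greatly overestimate $P$, because it compares costs only at the start state.

*Example.* Let $s$ move at cost 1 to $v$ or $z$ with equal probability, and let $z$ reach the goal at cost 4. State $v$ can reach the goal at cost 1, or pay 2 to enter a long chain of total cost 1. Then $f^*(s)=3.5$. With $h=0$, a partial solution that enters the chain and leaves $z$ unexpanded costs at most $2.5$, so the whole chain is in $W$. Yet entering the chain is never best at $v$.

To correct this, we carry a threshold along each walk. An *arc* is a triple $e=(i,a,j)$ with $i,j\in N$ and $p_{ij}(a)>0$. Define

$$\psi_e(t)=\frac{t-c_i(a)-\sum_{j'\ne j}p_{ij'}(a)h(j')}{p_{ij}(a)}.$$

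For a walk $s=i_0,i_1,\ldots,i_k$ with arcs $e_l=(i_l,a_l,i_{l+1})$, put

$$t_0=f^*(s),\qquad t_{l+1}=\min\{f^*(i_{l+1}),\ \psi_{e_l}(t_l)\}.$$

The walk is *affordable* if $t_l\ge h(i_l)$ for all $l$. Let $R(h)$ be the set of endpoints of affordable walks. In a deterministic problem, $t_l$ is $f^*(s)$ minus the cost $g$ of the walk so far. Affordability is then the familiar A* condition $g+h\le f^*(s)$.

A *splitting* of a problem is a finite problem whose states are copies of the original states, and whose start state is a copy of $s$. A copy keeps the heuristic value, actions, costs and probabilities of its original. Each outcome of an action leads to one copy of the original successor.

**Theorem 5.** *For every problem, with or without loops:*

1. *$P(h)\subseteq R(h)$, and $h_1\le h_2$ implies $R(h_2)\subseteq R(h_1)$;*
2. *on trees, $P(h)=R(h)$;*
3. *$x\in R(h)$ if and only if LAO\* can expand a copy of $x$ in some splitting;*
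4. *$R(h)$ can be computed in polynomial time.*

**Proof.** (1) Let $x$ be eligible for $K$, and take a path to $x$ along best actions. Since $f_K\ge h$ at the successors off the path,

$$f_K(i_{l+1})\le\psi_{e_l}\bigl(f_K(i_l)\bigr).$$

Together with $f_K\le f^*$, this gives $h(i_l)\le f_K(i_l)\le t_l$ by induction. So the path is affordable. Lowering $h$ raises each $\psi_e$, hence each threshold, and it also relaxes each test.

(2) Take an affordable path to $x=i_k$. Let $K$ consist of $i_0,\ldots,i_{k-1}$ and all nongoal states below the actions other than $a_l$ at each of these states $i_l$.

We show by backward induction that $f_K(i_l)\le t_l$, and that $a_l$ is best for $l<k$. First, $f_K(x)=h(x)\le t_k$. Next, the successors of $a_l$ off the path have value $h$, and $f_K(i_{l+1})\le\psi_{e_l}(t_l)$. Therefore

$$Q_{f_K}(i_l,a_l)\le t_l\le f^*(i_l).$$

Every other action at $i_l$ has its true cost, which is at least $f^*(i_l)$. This completes the induction. Hence $x$ is eligible for $K$, and Theorem 1 applies.

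(3) Splitting preserves optimal costs and maps affordable walks to affordable walks. So "if" follows from part 1.

Conversely, given an affordable walk, make a new copy of each of its $k+1$ states, and add two disjoint copies $M^+$ and $M^-$ of the whole problem. At the new $i_l$, send the outcome $i_{l+1}$ of $a_l$ to the new $i_{l+1}$, and send the other outcomes of $a_l$ into $M^-$. Send all remaining actions of the new states into $M^+$, and discard unreachable states.

Let $K$ consist of the new $i_0,\ldots,i_{k-1}$ and the nongoal states of $M^+$. The argument of part 2 applies unchanged.

(4) Call a state $j$ *saturated* if some affordable walk ends there with threshold $f^*(j)$. Table 2 maintains a set $Y$ of saturated states.

**Table 2.** Computing $R(h)$

> 1. Compute $f^*$ and set $Y:=\{s\}$.
> 2. Let $\tau^0=f^*$ on $Y$ and $\tau^0=-\infty$ elsewhere. For $r=1,\ldots,n$, each arc $e=(i,a,j)$ offers $j$ the number $\min\{f^*(j),\psi_e(\tau^{r-1}(i))\}$, provided it is at least $h(j)$. Let $\tau^r(j)$ be the maximum of $\tau^{r-1}(j)$ and these offers.
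> 3. If $\tau^n(j)=f^*(j)$ for some $j\notin Y$, add $j$ to $Y$ and go to step 2.
> 4. If $\tau^n=\tau^{n-1}$, return the states with finite labels.
> 5. Otherwise find a new saturated state on a cycle, as described below. Add it to $Y$ and go to step 2.

Every finite label is the threshold of an affordable walk. In step 4 the labels form a fixed point, so by induction on length they dominate the thresholds of all affordable walks. The returned set is therefore $R(h)$.

In step 5, trace back a label that increased in round $n$. This gives a walk $j_1,\ldots,j_n$ on which the label of $j_r$ increased in round $r$. None of these states is in $Y$, so one of them repeats, with a strictly larger threshold the second time. By step 3, no cap $f^*$ is active on the intervening cycle.

The composition of the maps $\psi_e$ around this cycle is affine with slope at least 1. Repeating the cycle therefore keeps the walk affordable, and raises the entry threshold by at least a fixed amount per lap until a cap is reached.

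For each position on the cycle, including the entry, compute the entry threshold at which the uncapped maps reach that position's cap. Let $\theta$ be the least of these numbers. Repeated laps eventually have entry threshold at least $\theta$. With entry threshold exactly $\theta$, no cap is exceeded and the minimizing position reaches its cap. By monotonicity, the state at that position is saturated.

There are fewer than $n$ restarts. Each label comes from at most $n$ affine maps applied to a value of $f^*$, so all numbers have polynomial length. □

Part 3 shows that $R$ is the best possible bound among those that do not depend on which duplicate states the search recognizes.

### 5.2. The longest run on a tree

Theorem 5 shows that $P(h)$ shrinks with accuracy on trees. This does not settle the length of the longest run, because different states of $P(h)$ may require incompatible choices.

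**Theorem 6.** *On trees, $h_1\le h_2$ implies $L(h_2)\le L(h_1)$, and $L(h)$ can be computed in polynomial time.*

**Proof.** A *sequence for a state* $i$ is a legal sequence in the subproblem rooted at $i$. If its states form the set $X$, its *value* is $f_X(i)$. A *sequence for a pair* $(i,a)$ is an interleaving of sequences for the successors of $a$, and its value is $Q_{f_X}(i,a)$.

The *price* of an expansion is the value just before it. By (1), values never decrease along a sequence.

Let $u$ be a state or a pair, and let $u^*$ be its optimal cost. Define:

- $m_u(t)$, the greatest length of a sequence for $u$ whose value is at most $t$, or $-\infty$ if there is none;
- $\ell_u(t)$, the greatest length of a sequence for $u$ whose prices are all at most $t$.

Then $L(h)=\ell_s(f^*(s))$.

A sequence whose value is below $u^*$ can always be extended, and no value exceeds $u^*$. Adding or removing the last expansion therefore gives

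$$\ell_u(t)=\max\bigl\{0,\ m_u(t)+[t<u^*]\bigr\}, \tag{3}$$

where the bracket is 1 if its condition holds and 0 otherwise. The successors of an action have disjoint subtrees, so

$$m_{(i,a)}(t)=\max\Bigl\{\sum_j m_j(t_j):\ c_i(a)+\sum_j p_{ij}(a)t_j\le t\Bigr\}, \tag{4}$$

with the sums taken over those successors. For a goal $j$, $m_j(t)$ is 0 when $t\ge0$ and $-\infty$ otherwise.

For a nongoal state $i$ and $t<h(i)$, we have $m_i(t)=-\infty$. For $t\ge h(i)$, put $t'=\min\{t,f^*(i)\}$. We claim that

$$\ell_i(t)=1+\sum_a\ell_{(i,a)}(t'),\qquad m_i(t)=\ell_i(t)-[t<f^*(i)]. \tag{5}$$

The second equation follows from (3). For the upper bound in the first, note that an expansion below $a$ occurs only when $a$ is best. Its price for $(i,a)$ then equals its price for $i$, which is at most $t'$.

For the lower bound, choose for each action a longest sequence with prices at most $t'$. When such a sequence is used up, its value is at least $t'$: either the value exceeds $t'$, or the sequence cannot be extended and has value $Q_{f^*}(i,a)\ge f^*(i)$.

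Now expand $i$, and repeatedly perform the next expansion of an unfinished sequence of least current value. That value is at most $t'$, so its action is best at that moment. All the sequences are completed legally, which proves (5).

In (3)–(5), the heuristic occurs only in the condition $t\ge h(i)$. By induction from the leaves, lowering $h$ can only increase each of the functions. This proves the first assertion.

Each function is a nondecreasing step function with at most $n+1$ finite values. Store the least $t$ at which each value is reached. These numbers are values of sequences, so they have polynomial length. Equation (4) is a repeated min-plus convolution of the stored lists, and (3) and (5) are pointwise operations. □

Part 2 of Theorem 5 and Theorem 6 also cover trees with retry loops, in which an action may leave the state unchanged. If it does so with probability $\rho<1$, remove that outcome and divide the cost and the other probabilities by $1-\rho$. This preserves consistency, every $f_K$, and every best action. Thresholds are then computed in the resulting tree.

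## 6. Conclusion

With consistent heuristics and exact cost revision, a more accurate heuristic never worsens the best case of LAO*. It never worsens the worst case on trees, but one loop or one shared state is enough to lose that guarantee.

The freedom to choose among tips is therefore only part of the reason that the A* theorem fails. When states are shared, exploring a suboptimal action can be the quickest way to refute another one. A better heuristic can prune that action, and no tip-selection rule can always make up for the loss.

Our results count expansions and do not measure the time spent revising costs. Whether the effect occurs on standard planning benchmarks is an empirical question that we have not examined.
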